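# How often does Roy's largest root test miss a spike?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a covariance matrix has a spike above the phase transition, many tests of $\Sigma=I$ have power tending to one and differ only in how rarely they fail. We compare these failure probabilities with the smallest one possible at a fixed level, for real Gaussian data with $p/n\to c\in(0,1)$. Against a single spike, Roy's largest root test fails more often than the optimal test by a factor of exact order $n^{1/12}$, however large the spike is. Subtracting the logarithms of the eigenvalue gaps gives a statistic with no tuning parameter that improves on Roy's by a power of $n$. It is fully efficient exactly when the spike is much larger than $\sqrt{\log n}$. If the spike size is unknown, the best possible worst-case factor is $\exp\{(\rho+o(1))\sqrt{(\log n)/6}\}$, with $\rho$ explicit. Finally, for any fixed number of diverging spikes, the Wilks, Lawley–Hotelling and Bartlett–Nanda–Pillai tests are all superexponentially worse than Roy's.

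## 1. Introduction

Let $\lambda_1>\dots>\lambda_p$ be the eigenvalues of a sample covariance matrix built from $n$ observations. Liu, Hu, Bai and Lv [15] study four classical criteria for testing $\Sigma=I_p$ against a spiked alternative:

- Wilks: $U=\sum_j\log(1+\lambda_j)$;
- Lawley–Hotelling: $W=\sum_j\lambda_j$;
- Bartlett–Nanda–Pillai: $V=\sum_j\lambda_j/(1+\lambda_j)$;
- Roy: $R=\lambda_1$.

Following [16], they rank the tests under diverging spikes by the growth of the argument $\varkappa$ in a power approximation $\Phi(\varkappa)+o(1)$. Three of the four powers tend to one, so the differences between them lie inside the $o(1)$. We therefore ask: *how many times more often than necessary does each test miss the spike?* The main case is Roy's test against one spike, the alternative for which it is traditionally recommended [10].

Below the threshold $1+\sqrt c$ of [1], the power envelope is known and optimal tests use all eigenvalues [6, 11, 18]. Above it, the closest work is that of Bianchi, Debbah, Maïda and Najim [3]. Building on [17], they found the exponential rate of the type II error of the trace-normalized largest root test. This determines the error up to a factor $e^{o(n)}$, which is too coarse to separate Roy's test from the optimal one. We know of no earlier comparison on a finer scale.

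On the probabilistic side, the likelihood ratio is a spherical integral. For Wigner matrices, Landon and Sosoe [14] and Johnstone, Klochkov, Onatski and Pavlyshyn [9] approximate its logarithm by a combination of $\lambda_1$ and $\sum_{j\ge2}\log(\lambda_1-\lambda_j)$. The form of our corrected statistic comes from that approximation. The paper [9] also proves that $\lambda_1$ and the log-determinant at the edge are asymptotically independent, and central limit theorems for the latter appear in [4, 5, 13]. Such limit laws do not suffice here. We need exponential moments, conditionally on $\lambda_1$ lying in a window much narrower than its Tracy–Widom scale.

We obtain these moments from loop equations [7], positive association and log-concavity. The last two properties of log-gases are discussed in [2], and Liu and Zhang [20] recently combined all three tools to study large gaps.

The contributions are as follows.

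- We find the type II errors of Roy's test and of the optimal test up to constants. Their ratio has order $n^{1/12}$.
- We compute the efficiency of a family of gap-corrected largest root tests.
- We determine the price of not knowing the spike size and give a test that attains it.
- We show that $R$ beats $U$, $W$ and $V$ at every rate of divergence of the spikes. For $W$ and large spikes, this reverses the ranking in [15].

Section 2 sets out the model and Section 3 states the results. Section 4 proves them, using two lemmas that are derived in Section 5.

## 2. Model

The letters $C$ and $\epsilon$ denote positive constants that may change from line to line. We write $a_n\asymp b_n$ if $\epsilon\le a_n/b_n\le C$ for large $n$.

**Assumption 1.** The vectors $\boldsymbol y_1,\dots,\boldsymbol y_n$ are independent $N(0,\Sigma)$ in $\mathbb R^p$, and $\mathbf B=n^{-1}\sum_i\boldsymbol y_i\boldsymbol y_i^\top$.

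**Assumption 2.** $p/n\to c\in(0,1)$. The level $\xi\in(0,1)$ and a number $\alpha_0>1+\sqrt c$ are fixed.

Both assumptions hold throughout. Except in Theorem 3.4, we test
$$H_0:\Sigma=I_p\qquad\text{against}\qquad H_1:\Sigma=I_p+(\alpha-1)\boldsymbol v\boldsymbol v^\top ,$$
where $\alpha\ge\alpha_0$ may depend on $n$ and the unit vector $\boldsymbol v$ is unknown.

For a test $\psi$, let $\beta_\psi(\alpha)$ be its type II error, maximized over $\boldsymbol v$. Let $\beta_*(\alpha)$ be the infimum of $\beta_\psi(\alpha)$ over all tests of level $\xi$. A statistic is identified with the test of exact size $\xi$ that rejects for its large values.

Put $\ell_j=n\lambda_j$, and define Roy's critical value $t$ by $P_0(\ell_1>t)=\xi$. We use the notation
$$m=p-1,\qquad \delta=n^{1/3},\qquad b=(\sqrt{n-1}+\sqrt m)^2,\qquad \bar\alpha=1+\sqrt{m/(n-1)},$$
$$\theta=1-1/\alpha,\qquad \bar\theta=1-1/\bar\alpha,\qquad \kappa=\kappa_\alpha=\theta-\bar\theta,\qquad \kappa_0=\kappa_{\alpha_0}.$$
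For large $n$ we have $\epsilon\le\kappa_0\le\kappa\le\kappa_\infty=1/\bar\alpha<1$.

The likelihood ratio, averaged over a uniformly distributed $\boldsymbol v$, is
$$L_\alpha=\alpha^{-n/2}\,E_{\boldsymbol v}\exp\Big(\frac\theta2\sum_j\ell_jv_j^2\Big).\tag{2.1}$$
Every test satisfies $\beta_\psi(\alpha)\ge E_0[(1-\psi)L_\alpha]$, with equality if it depends only on the eigenvalues. By the Neyman–Pearson lemma, the test $L_\alpha$ attains $\beta_*(\alpha)$.

## 3. Main results

### 3.1. Asymptotic results for the largest root and its corrections

**Theorem 3.1 (Roy's test).** *Let $\mathcal E_n(\alpha)=(\bar\alpha/\alpha)^{n/2}(\bar\theta/\theta)^{p/2}e^{\kappa t/2}$. Uniformly in $\alpha\ge\alpha_0$,*
$$\beta_*(\alpha)\asymp n^{-7/12}\mathcal E_n(\alpha),\qquad \beta_R(\alpha)\asymp n^{-1/2}\mathcal E_n(\alpha),\qquad \frac{\beta_R(\alpha)}{\beta_*(\alpha)}\asymp n^{1/12}.$$

For $\alpha'\in[\alpha_0,\infty]$, define the gap-corrected statistics
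$$T_{\alpha'}=\Big(1-\frac1{\alpha'}\Big)n\lambda_1-\sum_{j\ge2}\log(\lambda_1-\lambda_j),\qquad T=T_\infty .$$

**Theorem 3.2 (Gap-corrected tests).** *Let $\Delta=1-\kappa_\alpha/\kappa_{\alpha'}$. Uniformly in $\alpha\in[\alpha_0,\infty)$ and $\alpha'\in[\alpha_0,\infty]$,*
$$\log\frac{\beta_{T_{\alpha'}}(\alpha)}{\beta_*(\alpha)}=\frac{\Delta^2}{12}\log n+O(|\Delta|)+o(1).$$

For $\alpha'=\infty$ we have $\Delta=\bar\alpha/\alpha$, which gives the following.

**Corollary 3.1.** *Uniformly in $\alpha\ge\alpha_0$,*
$$\beta_T(\alpha)/\beta_R(\alpha)\asymp n^{-(1-\bar\alpha^2/\alpha^2)/12}\to0 .$$
*Moreover, $\beta_T(\alpha)/\beta_*(\alpha)\to1$ if and only if $\alpha/\sqrt{\log n}\to\infty$.*

Each fixed $T_{\alpha'}$ loses a power of $n$ at every fixed $\alpha\neq\alpha'$. A nonlinear correction removes most of this loss, but no test removes all of it. Let $\mathcal N\sim N(0,1)$, and let $\rho>0$ be the unique solution of
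$$E(\mathcal N-\rho)_+=\Big(\frac{\alpha_0}{1+\sqrt c}-1\Big)\rho .\tag{3.1}$$

**Theorem 3.3 (Unknown spike size).** *With the infimum taken over all tests of level $\xi$,*
$$\inf_\psi\ \sup_{\alpha\ge\alpha_0}\ \log\frac{\beta_\psi(\alpha)}{\beta_*(\alpha)}=(\rho+o(1))\sqrt{\frac{\log n}{6}} .$$
*The statistic $T+(t-n\lambda_1)_+/\alpha_0$ attains the infimum up to an additive $O(1)$.*

### 3.2. Power analysis of the four criteria

**Theorem 3.4.** *Fix $M\ge1$. Let $\Sigma$ have eigenvalues $\alpha_1\ge\dots\ge\alpha_M\ge1$, with all others equal to one. Suppose that $\Lambda=\sum_k\log\alpha_k\to\infty$. Then the type II errors satisfy*
$$\log\beta_R=-\frac{n\Lambda}2+O(n),\qquad \log\frac{\beta_W}{\beta_R}=\frac n2\sum_{k=1}^M\log\min(\alpha_k,\sqrt n)+O(n),$$
*and, for large $n$,*
$$\log\frac{\beta_U}{\beta_R}\ge\epsilon\, n\min(\Lambda,n),\qquad \beta_V\ge\epsilon .$$

For one spike $\alpha\to\infty$, the results combine as follows.

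| Test | $\log(\beta/\beta_*)$ |
|---|---|
| $T$ | $\bar\alpha^2(\log n)/(12\alpha^2)+o(1)$ |
| $R$ | $(\log n)/12+O(1)$ |
| $W$ | $(n/2)\log\min(\alpha,\sqrt n)+O(n)$ |
| $U$ | at least $\epsilon\, n\min(\log\alpha,n)$ |
| $V$ | $(n/2)\log\alpha+O(n)$ |

**Remark 3.1.** Theorem 3.4 of [15] places $W$ first when $\alpha_1=\Omega(\sqrt n)$, on the basis of the indices $\varkappa$. For Gaussian data, that order does not carry over to the powers themselves. In that regime $\beta_W/\beta_R\ge n^{n/4}e^{-Cn}$.

**Remark 3.2.** Theorems 3.1–3.3 are limited to one spike, Gaussian data and a known noise level. We do not identify the constants implicit in Theorem 3.1.

## 4. Technical proofs

### 4.1. Preliminary results

Let $a=n-p-1$. For $s,\gamma>0$, let $\mu_{s,\gamma}$ be the law on $\{s>x_1>\dots>x_m>0\}$ with density
$$\frac1{Z(s,\gamma)}\prod_i(s-x_i)^\gamma x_i^{a/2}e^{-x_i/2}\prod_{i<j}(x_i-x_j).$$
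Write $P_{s,\gamma}$ and $E_{s,\gamma}$ for the corresponding probability and expectation. Under this law, functions of the spectrum are evaluated at $(\ell_1,\dots,\ell_p)=(s,x_1,\dots,x_m)$.

Under $H_0$, the density of $\ell_1$ is $f(s)\propto s^{a/2}e^{-s/2}Z(s,1)$. Given $\ell_1=s$, the other eigenvalues have law $\mu_{s,1}$. Dropping the constraint $x_1<s$ and the factors $(s-x_i)^\gamma$ gives the eigenvalue law $\mu_\infty$ of a $W_{p-1}(n-1,I)$ matrix. Set
$$H(z)=\sum_i\log(z-x_i),\qquad G(z)=H'(z).$$
Then $\partial_\gamma\log Z=E_{s,\gamma}H(s)$ and $\partial_s\log Z=\gamma E_{s,\gamma}G(s)$.

We use three standard facts.

**(A)** The densities above are multivariate totally positive of order two. Hence coordinatewise nondecreasing functions have nonnegative covariance [12]. As the relevant density ratios are monotone, $\mu_{s,\gamma}$ increases stochastically in $s$ and is dominated by $\mu_\infty$.

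**(B)** Marginals of log-concave functions are log-concave [19]. Hence $Z(s,\gamma)$ is log-concave in $s$.

**(C)** Both $(\ell_1-b)/\delta$ under $H_0$ and $(x_1-b)/\delta$ under $\mu_\infty$ converge in law to a positive multiple of a Tracy–Widom variable [8]. The limit has a positive continuous density. In particular, $t=b+O(\delta)$.

We also note that
$$\tfrac12-\tfrac a{2s}=\bar\theta+O(\delta/n)\qquad\text{when }s=b+O(\delta).\tag{4.1}$$
The two variables that govern the problem are
$$X=\ell_1-t,\qquad Y=\sum_{j\ge2}\log(\ell_1-\ell_j)-\bar\theta X-E_{t,1}H(t).$$

The next two lemmas are proved in Section 5. For any fixed $A\ge1$, they hold uniformly in $|s-b|\le A\delta$, $\gamma\in[1/2,A]$ and $\alpha\ge\alpha_0$.

**Lemma 4.1.** *Under $\mu_{s,\gamma}$:*

(i) *$EG(s+h)=\bar\theta+O(1/\delta)$ for $0\le h\le\delta$, and $\operatorname{Var}G(s+h)+E|G'(s+h)|\le C/(\delta h)$ for $0<h\le\delta$.*

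(ii) *$EH(s)=\bar\theta s+m\log\dfrac m{e\bar\theta}-(n-1)\log\bar\alpha+\Big(\dfrac{2\gamma}3-\dfrac16\Big)\log n+O(1)$.*

**Lemma 4.2.** *We have $L_\alpha=K_\alpha e^{(\kappa X-Y)/2}J_\alpha$, where $K_\alpha\asymp n^{-1/4}\mathcal E_n(\alpha)$ is deterministic and, for every spectrum,*
$$\sqrt{\kappa/\theta}\,\big(1-G(\ell_1)/\theta\big)\le J_\alpha\le Cn^{1/4}.$$
*Moreover, $E_{s,\gamma}|J_\alpha-1|\le Cn^{-1/12}$ and $E_{s,\gamma}|G(s)-\bar\theta|\le C/\delta$.*

Put $w=\log^2n$ and $\eta=n^{-1/24}$. For $u\ge-1/2$, let
$$\Psi(u)=E_{t,1}e^{uY},\qquad f_u(s)=f(s)E_{s,1}e^{uY},$$
and let $Y_u$ have the law of $Y$ under $\mu_{t,1+u}$. Note that $EY_0=0$ and $\Psi\ge1$.

**Lemma 4.3.** *Uniformly for $u$ in bounded subsets of $[-1/2,\infty)$:*

(i) *$\log\Psi(u)=\frac13u^2\log n+O(|u|)$.*

(ii) *$f(t)\asymp1/\delta$, and $f_u(t+x)\le f_u(t)e^{C|x|/\delta}$ for all $x$. For $|x|\le w$, $f_u(t+x)=f_u(t)(1+O(w/\delta))$.*

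(iii) *For $|x|\le w$, the variable $Y$ under $\mu_{t+x,1+u}$ can be coupled with $Y_u$ so that $P(|Y-Y_u|>\eta)\le\eta$.*

*Proof.* By Lemma 4.1(ii),
$$(\log\Psi)'(u)=E_{t,1+u}H(t)-E_{t,1}H(t)=\tfrac23u\log n+O(1).$$
This gives (i).

The function $f_u(s)\propto s^{a/2}e^{-s/2-u\bar\theta s}Z(s,1+u)$ is log-concave by (B). By (4.1) and Lemma 4.1(i), $(\log f_u)'=O(1/\delta)$ on $[t-\delta,t+\delta]$. By (C), the null probability that $\ell_1$ lies in this interval is bounded below. These facts give (ii).

Let $\gamma=1+u$ and $s=t+x$. The $s$-derivative of the density of $\mu_{s,\gamma}$ is that density times $\gamma(G(s)-EG(s))$. By Lemma 4.2, $\mu_{s,\gamma}$ and $\mu_{t,\gamma}$ are therefore within $Cw/\delta$ in total variation. Couple them maximally. When the two configurations coincide, the monotonicity of $G$ gives
$$|Y-Y_u|=\Big|\int_t^s(G(z)-\bar\theta)\,dz\Big|\le w\big(|G(s)-\bar\theta|+|G(t)-\bar\theta|\big).$$
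So $E\min(|Y-Y_u|,1)\le Cw/\delta$, and Markov's inequality gives (iii). ∎

The next lemma locates critical values to within $o(1)$.

**Lemma 4.4.** *Let $\mathcal S\subset[\alpha_0,\infty]$ have one or two elements, and put $\varphi_k(y)=\min_{\alpha\in\mathcal S}(y+k)/\kappa_\alpha$. Let $\mathcal A$ be either of the events*
$$\Big\{\max_{\alpha\in\mathcal S}(\kappa_\alpha X-Y)\le k\Big\},\qquad \Big\{\max_{\alpha\in\mathcal S}2\log(L_\alpha/K_\alpha)\le k\Big\},$$
*where $\infty\notin\mathcal S$ in the second case. Uniformly in $\mathcal S$ and $|k|\le2\log n$,*
$$P_0(\mathcal A)=1-\xi+f(t)\big(E\varphi_k(Y_0)+o(1)\big).$$

*Proof.* We split the integral in
$$P_0(\mathcal A)-(1-\xi)=\int f(t+x)\big(P_{t+x,1}(\mathcal A)-\mathbf 1_{x\le0}\big)dx .$$

*The range $|x|\le w$.* With probability $1-O(\eta)$, we have $|Y-Y_0|\le\eta$ and $|J_\alpha-1|\le\eta$ for finite $\alpha\in\mathcal S$. Hence $P_{t+x,1}(\mathcal A)$ lies between the two numbers $P(\varphi_k(Y_0)\ge x\pm C\eta)\mp C\eta$. Also $P(|Y_0|>y)\le n^Ce^{-y/2}$ by Lemma 4.3(i). So this range contributes $f(t)(E\varphi_k(Y_0)+o(1))$.

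*The range $|x|>w$.* Consider both tails for the first event, and the left tail for the second. There, since $J_\alpha\le Cn^{1/4}$, the relation $\mathbf 1_{\mathcal A}\ne\mathbf 1_{x\le0}$ forces $|Y|\ge\kappa_0|x|/2$. By Lemma 4.3, the contribution is at most
$$\int_{|x|>w}e^{-\kappa_0|x|/4}(f_{1/2}+f_{-1/2})(t+x)\,dx\le n^Ce^{-\epsilon w}.$$

It remains to treat $x>w$ for the second event. The function (2.1) increases in each $\ell_j$. By (A), it is enough to show that $P_{s,1}(\mathcal A)=o(1/\delta)$ at $s=t+w$. Let $h=\log n$. From (2.1),
$$L_\alpha(s,x_1,\dots,x_m)\ge L_\alpha(s,x_1-h,\dots,x_m-h)=e^{-\theta h/2}L_\alpha(s+h,x_1,\dots,x_m).$$
With probability $1-o(1/\delta)$,
$$Y\le\kappa w/2,\qquad G(s)\le\sqrt{\log n},\qquad G(s+h)\le\bar\theta+\kappa/2 .$$
These bounds follow, respectively, from $E_{s,1}e^Y\le n^C$, from Markov's inequality with Lemma 4.2, and from Chebyshev's inequality with Lemma 4.1(i). On this event, apply Lemma 4.2 at $\ell_1=s+h$ and use $H(s+h)-H(s)\le hG(s)$. We get
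$$L_\alpha/K_\alpha\ge\epsilon\exp\{(\kappa w-Y-hG(s))/2\}>e^{k/2},$$
so $\mathcal A$ fails. ∎

**Lemma 4.5.** *Uniformly in $\alpha\ge\alpha_0$, $r\in\{0\}\cup[\kappa_0,1/\kappa_0]$ and $|k|\le2\log n$,*
$$E_0[L_\alpha;\ \kappa X-rY\le k]=(1+o(1))\,\frac2\kappa K_\alpha f(t)\,e^{k/2}\,\Psi\Big(\frac{r-1}2\Big).$$

*Proof.* Put $u=(r-1)/2$ and $\omega(y)=e^{y/2}\mathbf 1_{y\le0}$. By Lemma 4.2, the left side equals
$$K_\alpha e^{k/2}\int f_u(t+x)\,E_{t+x,1+u}\big[\omega(\kappa x-rY-k)J_\alpha\big]dx .$$

Use $\omega(y)\le e^{y/2}$ for $x<-w$ and $\omega(y)\le e^{-y/2}$ for $x>w$. The integrand is then at most $n^Ce^{-\kappa|x|/2}f_{u\mp r/2}(t+x)$. These two ranges contribute at most $n^Ce^{-\epsilon w}$ to the integral, which is negligible.

On $|x|\le w$, we may replace $f_u(t+x)$ by $f_u(t)$ and $J_\alpha$ by $1$, with error $o(f_u(t))$. If $|y-y'|\le r\eta$, then
$$e^{-r\eta}\omega(y'+r\eta)\le\omega(y)\le e^{r\eta}\omega(y'-r\eta).$$
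So Lemma 4.3(iii) lets us replace $Y$ by $Y_u\pm\eta$.

The integral $\int_{-w}^w\omega(\kappa x-y)\,dx$ never exceeds $2/\kappa$, and it equals $2/\kappa+o(1)$ for $|y|\le\kappa w/2$. If $r\ge\kappa_0$, then $Ee^{\pm\kappa_0Y_u/2}=\Psi(u\pm\kappa_0/2)/\Psi(u)\le n^C$. Thus $rY_u+k=O_p(\log n)$ in all cases. The range $|x|\le w$ therefore contributes $(2/\kappa+o(1))f_u(t)$, and $f_u(t)=f(t)\Psi(u)$. ∎

### 4.2. Proof of Theorem 3.1

Let $F(k)=P_0(2\log(L_\alpha/K_\alpha)\le k)$. Since $EY_0=0$, Lemma 4.4 gives
$$F(k)=1-\xi+f(t)(k/\kappa+o(1)),\qquad |k|\le2\log n .$$
Hence the Neyman–Pearson critical value is $k_*=o(1)$. Integrating by parts,
$$\beta_*(\alpha)=K_\alpha\int_{-\infty}^{k_*}\tfrac12e^{k/2}\big(F(k_*)-F(k)\big)dk=(1+o(1))\,\frac2\kappa K_\alpha f(t).\tag{4.2}$$
Here the range $k<-2\log n$ adds at most $1/n$ to the integral.

Roy's test accepts when $X\le0$. Lemma 4.5 with $r=k=0$ and Lemma 4.3(i) give
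$$\beta_R(\alpha)/\beta_*(\alpha)=(1+o(1))\Psi(-1/2)\asymp n^{1/12}.$$
Finally, $K_\alpha f(t)\asymp n^{-1/4-1/3}\mathcal E_n(\alpha)$. ∎

### 4.3. Proof of Theorem 3.2

Up to an additive constant, $T_{\alpha'}=\kappa_{\alpha'}X-Y$. By Lemma 4.4, the critical value of the right side is $k=o(1)$. The acceptance region is thus $\{\kappa_\alpha X-rY\le rk\}$, where $r=\kappa_\alpha/\kappa_{\alpha'}=1-\Delta$. Lemma 4.5 and (4.2) give
$$\beta_{T_{\alpha'}}(\alpha)/\beta_*(\alpha)=(1+o(1))\Psi(-\Delta/2).$$
Lemma 4.3(i) completes the proof. ∎

### 4.4. Proof of Theorem 3.3

Take $\mathcal S=\{\alpha_0,\infty\}$. Then
$$E\varphi_k(Y_0)=\frac{E(Y_0+k)_+}{\kappa_\infty}-\frac{E(Y_0+k)_-}{\kappa_0}.$$
This function of $k$ increases with slope at least one. Let $k_n$ be its zero. As $EY_0=0$ and $\kappa_\infty-\kappa_0=1/\alpha_0$, the zero satisfies
$$E(-Y_0-k_n)_+=(\alpha_0/\bar\alpha-1)k_n .$$
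Put $\sigma^2=\frac23\log n$. By Lemma 4.3(i), the moment generating function of $Y_0/\sigma$ converges to that of $\mathcal N$. Comparison with (3.1) gives $k_n/\sigma\to\rho$. It remains to show that the minimax value is $k_n/2+O(1)$.

*Upper bound.* Up to a constant, the proposed statistic is $\max(\kappa_0X,\kappa_\infty X)-Y$. By Lemma 4.4, its critical value is $k=k_n+o(1)$. Its acceptance region lies inside $\{\kappa_\alpha X-Y\le k\}$ for every $\alpha\ge\alpha_0$. By Lemma 4.5 with $r=1$ and (4.2), its type II error is at most $(1+o(1))e^{k_n/2}\beta_*(\alpha)$.

*Lower bound.* Now take $\mathcal S=\{\alpha_0,n\}$ and $k=k_n-1$. Replacing $\infty$ by $n$ changes $E\varphi_k(Y_0)$ by $o(1)$. So $\mathcal L=\max_{\alpha\in\mathcal S}L_\alpha/K_\alpha$ satisfies $P_0(\mathcal L>e^{k/2})\ge\xi+f(t)/2$, by Lemma 4.4. For any test $\psi$ of level $\xi$,
$$\sum_{\alpha\in\mathcal S}\frac{\beta_\psi(\alpha)}{K_\alpha}\ge E_0[(1-\psi)\mathcal L]\ge e^{k/2}\big(P_0(\mathcal L>e^{k/2})-\xi\big)\ge\tfrac12e^{k/2}f(t).$$
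By (4.2), $\beta_\psi(\alpha)\ge\epsilon e^{k_n/2}\beta_*(\alpha)$ for one of the two values of $\alpha$. ∎

### 4.5. Proof of Theorem 3.4

For any acceptance region $\mathcal A$,
$$e^{n\Lambda/2}P_\Sigma(\mathcal A)=E_0\Big[\exp\Big(\frac n2\operatorname{tr}\big((I-\Sigma^{-1})\mathbf B\big)\Big);\ \mathcal A\Big].\tag{4.3}$$
The exponent lies in $[0,M\ell_1/2]$ and is nondecreasing in each $\alpha_k$. Since $t=O(n)$, the formula for $\beta_R$ follows.

*The statistic $W$.* We have $nW=\sum_k\alpha_kS_k+S_0$, where $S_k\sim\chi^2_n$ and $S_0\sim\chi^2_{n(p-M)}$ are independent. The critical value of $nW$ is $np+O(n)$. Put $y_k=(1+\alpha_k/\sqrt n)^{-1}$. Markov's inequality for $\exp(-\sqrt n\,W/2)$ gives
$$\beta_W\le e^{Cn}\prod_ky_k^{n/2}.$$

Conversely, the test accepts if $S_k\le ny_k$ for all $k\ge1$ and $S_0\le np-(M+1)n^{3/2}$. By scaling, $P(S_k\le ny_k)\ge y_k^{n/2}P(S_k\le n)$. Stirling's formula for the density shows that the condition on $S_0$ has probability at least $e^{-Cn}$. Hence $\log\beta_W=\frac n2\sum_k\log y_k+O(n)$. The claim follows because $\alpha_ky_k\asymp\min(\alpha_k,\sqrt n)$.

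*The statistics $U$ and $V$.* Let $F=\sum_j\phi(\lambda_j)$ be either statistic, with critical value $c_F$. We first show that
$$P_0(F\le c_F-d)\ge e^{-Cd^2},\qquad 1\le d\le\epsilon n.\tag{4.4}$$
Concavity gives $F((1-\tau)\mathbf B)\le F(\mathbf B)-\tau\sum_j\lambda_j\phi'(\lambda_j)$. By the Marchenko–Pastur law, the last sum exceeds $n/C_0$ with null probability tending to one, for some constant $C_0$.

Take $\tau=C_0d/n\le1/2$. Under covariance $(1-\tau)I$, the event in (4.4) has probability $\pi_n\ge(1-\xi)/2$. The Kullback–Leibler divergence of this law from $P_0$ is at most $np\tau^2\le Cd^2$. The entropy inequality bounds the null probability below by $\exp\{-(Cd^2+\log2)/\pi_n\}$, which proves (4.4).

Write $\mathbf B=\Sigma^{1/2}\mathbf B_0\Sigma^{1/2}$, where $\mathbf B_0$ has the null law. Interlacing gives $V(\mathbf B)\le V(\mathbf B_0)+M$, so $\beta_V\ge\epsilon$ by (4.4). Also,
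$$U(\mathbf B)=\Lambda+\log\det(\Sigma^{-1}+\mathbf B_0)\le\Lambda+U(\mathbf B_0).$$
If $\Lambda\le\epsilon n$ with $\epsilon$ small, (4.4) gives $e^{n\Lambda/2}\beta_U\ge e^{n\Lambda/4}$. By the monotonicity in (4.3), $e^{n\Lambda/2}\beta_U\ge e^{n\min(\Lambda,\epsilon n)/4}$ in general. Since $e^{n\Lambda/2}\beta_R\le e^{Cn}$, the proof is complete. ∎

## 5. Some derivations and calculations

### 5.1. Proof of Lemma 4.1

Write $E=E_{s,\gamma}$ and $g(z)=EG(z)$. The function $g$ is decreasing and convex on $[s,\infty)$.

**Step 1: an upper bound at $z=s$.** We claim that
$$g(s)\le\bar\theta+C/\delta.\tag{5.1}$$
Let $F=\mathbf 1_{x_1<s-\delta}\prod_i\{(s-\delta-x_i)/(s-x_i)\}^\gamma$. This function is nonincreasing, so (A) gives
$$Z(s-\delta,\gamma)/Z(s,\gamma)=EF\ge E_\infty F .$$

Let $\chi=\chi_0((x_1-s)/\delta)$, where $\chi_0:\mathbb R\to[0,1]$ is smooth, nonzero and supported in $[-3,-2]$. By (C), $E_\infty\chi\ge\epsilon$. Put $S=\sum_{j\ge2}(x_1-x_j)^{-1}$. On the support of $\chi$ we have $F\ge e^{-\gamma-\gamma\delta S}$.

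Integration by parts in $x_1$ gives
$$E_\infty\Big[\chi\Big(S+\frac a{2x_1}-\frac12\Big)\Big]=O(1/\delta).$$
By (4.1), $E_\infty[\chi S]/E_\infty\chi=\bar\theta+O(1/\delta)$. Jensen's inequality with weight $\chi$ now gives $E_\infty F\ge\epsilon e^{-\gamma\delta\bar\theta}$. By (B),
$$\gamma\delta\, g(s)\le\log\frac{Z(s,\gamma)}{Z(s-\delta,\gamma)}\le\gamma\delta\bar\theta+C,$$
which is (5.1).

**Step 2: loop equations.** For $z=s+h>s$, abbreviate $G=G(z)$ and $g=g(z)$, and put
$$v=\operatorname{Var}G,\qquad v_3=E(G-g)^3,\qquad q=\frac{g(s)-g(z)}h,$$
$$N=\sum_i\frac{x_i}{(z-x_i)^2},\qquad \tilde N=\sum_i\frac{x_i}{(z-x_i)(s-x_i)} .$$
Then $0\le N\le\tilde N$ and $E\tilde N\le sq$. The difference $\tilde N-N=h\sum_ix_i(z-x_i)^{-2}(s-x_i)^{-1}$ is nondecreasing in each $x_i$. As $\gamma\ge1/2$, the function $I=2\gamma\tilde N-N$ is nonnegative and nondecreasing. Define also
$$y_0=\frac{z-n+p}{2z},\qquad D^2=y_0^2-\frac mz=\frac{(z-b)(z-b')}{4z^2},\qquad y=y_0-g,$$
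where $b'=(\sqrt{n-1}-\sqrt m)^2$. The function $y_0$ is increasing, and $y_0(b)=\bar\theta$.

The density of $\mu_{s,\gamma}$ vanishes on the boundary of its support and has an integrable gradient. Integrate by parts along the vector fields $(x_i)_i$ and $(x_i/(z-x_i))_i$. For a $C^1$ function $\phi$, this gives
$$\operatorname{Cov}\Big(\phi(G),\ \tfrac12\sum_ix_i+\gamma sG(s)\Big)=E[\phi'(G)N],\tag{5.2}$$
$$E\Big[\phi(G)\big\{z(G-y_0)^2-zD^2-I\big\}\Big]=-2E\Big[\phi'(G)\sum_i\frac{x_i}{(z-x_i)^3}\Big].\tag{5.3}$$
In (5.3) we used $z\sum_i(z-x_i)^{-2}=N+G$.

Both $\sum_ix_i$ and $G(s)-G(z)$ are nondecreasing. For nondecreasing $\phi$, (A) and (5.2) therefore give $\gamma s\operatorname{Cov}(\phi(G),G)\le E[\phi'(G)N]$. The choices $\phi(G)=G$ and $\phi(G)=(G-g)_+^2$ yield
$$v\le\frac{2EN}s\le2q,\qquad v_3\le\frac4s\sqrt v\,\|N\|_2 .\tag{5.4}$$
In (5.3), take $\phi=1$ and then $\phi(G)=G-g$. Since $\operatorname{Cov}(G,I)\ge0$, we obtain
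$$y^2-D^2=\frac{EI}z-v,\qquad 2yv\le v_3+\frac{2q}h .\tag{5.5}$$

**Step 3: first estimates.** Let $h\ge K\delta$, where $K\ge2A$ is a large constant. Then $D\asymp\min(\sqrt{h/n},1)$, so $\delta D\ge\epsilon K^{1/2}$ and $hD\ge\epsilon K^{3/2}$. The constants in this step do not depend on $K$ until $K$ is fixed.

By (5.1), $0\le hq\le y+C/\delta\le y+D/4$. By (5.4) and (5.5),
$$|y^2-D^2|\le Cq\le C(|y|+D)/h .$$
Thus $\big||y|-D\big|\le C/h\le D/4$. As $y\ge-D/4$, this forces
$$y=D+O(1/h),\qquad q\le2D/h.\tag{5.6}$$

Suppose also that $h\le n$. The two functions $(2z/h)G\pm N$ are nondecreasing, so (A) gives $\operatorname{Var}N\le(2z/h)^2v$. Hence $\|N\|_2\le sq+2z\sqrt v/h$. Now (5.4)–(5.6) give
$$Dv\le C\big(D\sqrt v/h+v/h+D/h^2\big).$$
For large $K$ the term $v/h$ is absorbed on the left, and so
$$v\le C/h^2.\tag{5.7}$$

Fix such a $K$. By (5.6), $g(s+2K\delta)\ge\bar\theta-C/\delta$. Together with (5.1), this gives
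$$g=\bar\theta+O(1/\delta)\quad\text{on }[s,s+2K\delta].\tag{5.8}$$
Part (i) follows, since $v\le2q$ and $E|G'(z)|\le q$ for every $h>0$.

**Step 4: the correction of order $1/h$.** For $z\ge b$, let $g_0=y_0-D$. Take $2K\delta\le h\le n$, and put $e_h=\sqrt{\delta/h}+\sqrt{h/n}$. By (5.6) and (5.8), $hq=D+O(1/\delta+h/n)$. Hence
$$\frac{E\tilde N}z=q-\frac{g(s)}z=\frac Dh\big(1+O(e_h)\big).$$

On $[z-h/2,z+h/2]$ we have $g=g_0+O(1/h)$ and $g_0''=O(D/h^2)$. By convexity, $g'(z)$ lies between the left and right difference quotients with step $\sqrt{h/D}\le h/2$. This gives $g'=g_0'+O(D^{1/2}h^{-3/2})$. Since $-g_0'=D/(2(z-b))+O(1/n)$, it follows that
$$\frac{EN}z=-g'(z)-\frac{g(z)}z=\frac D{2h}\big(1+O(e_h)\big).$$

Insert these two estimates and (5.7) into (5.5), and divide by $y+D=2D(1+O(e_h))$. The result is
$$g_0(z)-g(z)=y-D=\frac{\gamma-1/4+O(e_h)}h .$$

For $h\ge n$, we have $\tilde N\le sG(s)/h$, and $v\le2m/h^2$ by (5.4). So (5.5) gives $g_0-g=O(n/h^2)$ there. With $z_0=s+2K\delta$, we conclude that
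$$\int_{z_0}^\infty(g_0-g)\,dz=\Big(\gamma-\frac14\Big)\log\frac n\delta+O(1)=\Big(\frac{2\gamma}3-\frac16\Big)\log n+O(1).\tag{5.9}$$

**Step 5: integration.** The function $g_0$ satisfies $z=m/g_0+(n-1)/(1-g_0)$. Therefore
$$\bar H(z)=zg_0+m\log\frac m{eg_0}+(n-1)\log(1-g_0)$$
has derivative $g_0$, and $\bar H(z)-m\log z\to0$ as $z\to\infty$. So $EH(z_0)-\bar H(z_0)$ equals the integral in (5.9).

By (5.8), $EH(s)=EH(z_0)-\bar\theta(z_0-s)+O(1)$. Likewise, $\bar H(z_0)=\bar H(b)+\bar\theta(z_0-b)+O(1)$. Substituting $g_0(b)=\bar\theta$ proves (ii). ∎

### 5.2. Proof of Lemma 4.2

In (2.1), write $\sum_j\ell_jv_j^2=s-\sum_i(s-x_i)v_{i+1}^2$, where $s=\ell_1$. The vector $\boldsymbol v'=(v_2,\dots,v_p)$ has density $\Gamma(p/2)\pi^{-p/2}(1-|\boldsymbol v'|^2)^{-1/2}$ on the unit ball. Substituting $v_{i+1}=\zeta_i/\sqrt{\theta(s-x_i)}$ gives the stated representation, with
$$K_\alpha=\alpha^{-n/2}\frac{\Gamma(p/2)}{\pi^{p/2}}\Big(\frac{2\pi}\theta\Big)^{m/2}\sqrt{\frac\theta\kappa}\;e^{(\theta t-E_{t,1}H(t))/2},$$
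$$J_\alpha=\sqrt\kappa\,E_\zeta\big[(\theta-Q)^{-1/2};\ Q<\theta\big],\qquad Q=\sum_i\frac{\zeta_i^2}{s-x_i},\qquad\zeta\sim N(0,I_m).$$
Stirling's formula and Lemma 4.1(ii) with $\gamma=1$ give $K_\alpha\asymp n^{-1/4}\mathcal E_n(\alpha)$. The lower bound on $J_\alpha$ follows from Markov's inequality, since $E_\zeta Q=G(s)$.

Let $Q_1=\sum_i\zeta_i^2/(s+\delta-x_i)\le Q$. Under the joint law of $x$ and $\zeta$, Lemma 4.1(i) gives
$$E(Q-Q_1)=O(1/\delta),\qquad EQ_1=\bar\theta+O(1/\delta),$$
$$\operatorname{Var}Q_1=\operatorname{Var}G(s+\delta)+2E|G'(s+\delta)|\le C/\delta^2 .$$
Thus $E|Q-\bar\theta|\le C/\delta$. Jensen's inequality then gives $E|G(s)-\bar\theta|\le C/\delta$.

Write $Q=\nu Q'$, where $\nu=|\zeta|^2/m$ has mean one and is independent of $(x,Q')$. By Jensen's inequality again, $E|Q'-\bar\theta|\le C/\delta$. We have $J_\alpha=E_\zeta\, j(Q')$, where
$$j(y)=\sqrt\kappa\,E\big[(\theta-\nu y)^{-1/2};\ \nu y<\theta\big].$$
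The density of $\log\nu$ is at most $C\sqrt n$, and $(1-e^{-\tau})^{-1/2}\le1+\tau^{-1/2}$ for $\tau>0$. Splitting at $\tau=\log(\theta/(\nu y))=n^{-1/2}$ shows that $j\le Cn^{1/4}$. This is the upper bound on $J_\alpha$.

If $0<y\le\theta-\kappa/2$, the event $\nu y>\theta-\kappa/4$ has exponentially small probability and makes an exponentially small contribution to $j(y)$. Off this event the integrand is Lipschitz, so $|j(y)-1|\le C(|y-\bar\theta|+n^{-1/2})$. Combining the two bounds, for all $y>0$,
$$|j(y)-1|\le Cn^{1/4}|y-\bar\theta|+Cn^{-1/2}.$$
Therefore $E_{s,\gamma}|J_\alpha-1|\le Cn^{1/4}/\delta=Cn^{-1/12}$. ∎
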